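# Exact Tests of Conditional Independence for Binary Graphical Models with Unknown Misclassification Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Misclassifying a conditioning variable makes conditionally independent variables look dependent, which produces spurious edges in a fitted graph. We show that conditional independence among binary variables can still be tested exactly, with no knowledge of the error rates, when errors are independent across nodes. For symmetric errors, a sign test on pairs of observations is valid for every latent distribution. If no rate equals 1/2, it detects every failure of separation in ferromagnetic models with positive fields, and in almost every Markov or Bayesian network. The resulting edge selection method controls false edges at every sample size, given a bound on the degree. When the false positive and false negative rates are unrelated, we determine the number of testable equality constraints: none for one conditioning node, one for two, and $2^k-2k$ for $k\ge3$.

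## 1 Introduction

This paper proposes tests for the edges of a binary graphical model whose nodes are misclassified at unknown rates. The starting point is a calculation in Section 3.1 of Sinclair and Hooker (2017). If $u-s-v$ is a path and $s$ is misclassified, then $u$ and $v$ are dependent given the observed state of $s$. We ask whether some other feature of the data still records their conditional independence.

Methods for the misclassified Ising model have mostly required the rates to be small or known. Sinclair and Hooker (2017) extend the guarantees of Ravikumar et al. (2010) under a bound on the misclassified score. Their threshold for detecting edges does not vanish as the sample grows, and their EM update takes the rates as input. Bresler et al. (2008) also allow small errors, and give a three-node example in which unknown errors make the graph unidentifiable. Goel et al. (2019) learn Ising models from known rates. For unknown rates, Katiyar et al. (2020) recover a tree up to exchanges of leaves with their neighbors.

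In epidemiology the same difficulty is known as residual confounding (Greenland, 1980). The usual remedies are external knowledge of the error mechanism or additional proxy variables (Kuroki and Pearl, 2014; Miao et al., 2018). Saeed et al. (2020) learn Bayesian networks when the measurement model allows the latent moments to be estimated. Sajadi (2026) obtains a conservative test by bounding the association that additive errors can create. We know of no earlier test that is exact for an unrestricted latent law and unknown rates, using only the variables named in the hypothesis.

In this paper we construct such a test for symmetric errors. We show that it can replace the usual test in constraint-based model selection, for almost every binary Markov or Bayesian network. For asymmetric errors, we show that two conditioning nodes make the hypothesis testable, although a parameter count suggests that three are needed.

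Several ingredients are classical. Counting concordant pairs within strata goes back to Davis (1967). The scaling of moments under symmetric flips underlies the phylogenetic invariants of Evans and Speed (1993). Sums and differences of two independent copies are the duplicate variables of Ginibre (1970) and Percus (1975). Our argument for Bayesian networks follows the strategy of Meek (1995), and the determinant in Section 4 is one of the four-qubit invariants of Luque and Thibon (2003).

Section 2 defines the test and states its guarantees. Section 3 uses it to select edges and to estimate the rates. Section 4 treats asymmetric errors, and Section 5 gives examples. Proofs are in the appendices.

## 2 Paired Sign Test and Theoretical Guarantees

### 2.1 Misclassification Model

Let $X\in\{-1,1\}^V$ have an arbitrary law, with $|V|=p$. We observe $n$ independent copies of $\tilde X$. Given $X$, the coordinates of $\tilde X$ are independent, and node $s$ is flipped with probability $\gamma_s^+$ if $X_s=1$ and $\gamma_s^-$ if $X_s=-1$. Hence

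$$E(\tilde X_s\mid X)=\rho_sX_s+\delta_s,\qquad \rho_s=1-\gamma_s^+-\gamma_s^-,\qquad \delta_s=\gamma_s^--\gamma_s^+ .\tag{1}$$

Errors at $s$ are *symmetric* if $\gamma_s^+=\gamma_s^-=\gamma_s$, as in Sinclair and Hooker (2017). All rates are unknown.

We write $x_B$ for a subvector and $x^B=\prod_{s\in B}x_s$ for its product. For distinct nodes $u,v$ and a set $S\subset V\setminus\{u,v\}$ of size $k$, the hypothesis of interest is

$$H_0:\ X_u\perp X_v\mid X_S .$$

For a stratum $z\in\{-1,1\}^S$, let $P_z$ be the $2\times2$ table of probabilities $P(X_u=\cdot\,,X_v=\cdot\,,X_S=z)$. Then $H_0$ says that $\det P_z=0$ for every $z$.

### 2.2 Paired Sign Test

Suppose $H_0$ holds, $S=\{s\}$, and only $s$ is misclassified, symmetrically. The observed tables are $\tilde P_\pm=(1-\gamma_s)P_\pm+\gamma_sP_\mp$. Since $P_+$ and $P_-$ are singular,

$$\det\tilde P_+=\det\tilde P_-=\gamma_s(1-\gamma_s)\det(P_++P_-).\tag{2}$$

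The spurious association is the same in both strata, so subtraction removes it. The following statistic extends this cancellation to any $S$.

For two independent copies $X,X'$, put

$$q_s=\tfrac12(X_s+X_s'),\qquad r_s=\tfrac12(X_s-X_s'),$$

and define $\tilde q_s,\tilde r_s$ in the same way from two observations. The *score* of the pair is

$$\kappa=\tilde r_u\tilde r_v\prod_{s\in S}\tilde q_s\ \in\{-1,0,1\}.$$

It is nonzero when the observations agree on $S$ and differ at both $u$ and $v$. Its sign is the concordance of the pair multiplied by the parity of the stratum.

Split the sample into $\lfloor n/2\rfloor$ disjoint pairs, and let $N_\pm$ count the scores equal to $\pm1$. The *paired sign test* is the two-sided binomial test of success probability $1/2$ applied to these counts. The latent quantity that it measures is

$$\tau(u,v\mid S)=E\big(r_ur_v\,q^S\big)=\tfrac12\sum_z z^S\,P(X_S=z)^2\operatorname{Cov}(X_u,X_v\mid X_S=z)=2\sum_z z^S\det P_z .\tag{3}$$

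### 2.3 Theoretical Guarantees

**Theorem 1 (Validity).** *Suppose errors are symmetric on $S$. They may be asymmetric at $u$ and $v$.*

*(a) For every latent law, $E\kappa=\rho_u\rho_v\big(\prod_{s\in S}\rho_s\big)\,\tau(u,v\mid S)$.*

*(b) Under $H_0$, given $N_++N_-=N$, the count $N_+$ is Binomial$(N,1/2)$. This remains true if the rates change between pairs, provided the two members of each pair share them.*

*(c) Let $\phi$ be a function of two observations of $(\tilde X_u,\tilde X_v,\tilde X_S)$, unchanged by exchanging them. If $E\phi=0$ for every null law and all symmetric rates, then $\phi$ is a multiple of $\kappa$.*

The proof is in Appendix A. By (a), the test is consistent whenever $\tau\ne0$ and the relevant $\rho_s$ are nonzero. The alternating signs in (3) could cancel a real dependence, so we next determine when this happens.

A positive Markov network on a graph $G$ has the form

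$$P(x)\propto\exp\Big\{\sum_B\theta_Bx^B\Big\},\tag{4}$$

where $B$ ranges over the nonempty cliques of $G$. The coefficients $h_s=\theta_{\{s\}}$ are the fields. We call the model *ferromagnetic on $G$* if all $\theta_B\ge0$ and every edge lies in some $B$ with $\theta_B>0$. The Ising model is the case where $\theta_B=0$ for $|B|>2$.

**Theorem 2 (Faithfulness).**

*(a) In a ferromagnetic model on $G$ with all fields positive, $\tau(u,v\mid S)$ is zero if $S$ separates $u$ from $v$, and is positive otherwise.*

*(b) In a ferromagnetic Ising model on $G$ with zero fields, $\tau(u,v\mid S)\ge0$. It is positive if and only if some path from $u$ to $v$ avoids $S$, and deleting the nodes of that path leaves an even number of nodes of $S$ in every component.*

*(c) For every graph $G$ and Lebesgue-almost every choice of coefficients in (4), $\tau(u,v\mid S)=0$ if and only if $S$ separates $u$ from $v$.*

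*(d) For every directed acyclic graph and Lebesgue-almost every choice of its conditional probability tables, $\tau(u,v\mid S)=0$ if and only if $S$ d-separates $u$ from $v$.*

The proof is in Appendix B. The exceptional sets in (c) and (d) do not depend on the rates.

Part (d) has a direct consequence for causal discovery. Fix $p$, and run the PC algorithm (Spirtes et al., 2000) with the paired sign test at level $1/n$. For almost every binary Bayesian network, and all symmetric rates different from $1/2$, every test gives the right answer with probability tending to one. The algorithm then returns the true Markov equivalence class, even though every variable may be misclassified.

## 3 Algorithm for Selecting Edges

Throughout this section, errors are symmetric at every node.

### 3.1 Obtaining the Edge Set

Let $G=(V,E)$ have maximal degree $d$. Choose an integer $k$ with $d\le k\le p-2$ and a level $\alpha\in(0,1)$. Include $\{u,v\}$ in $\hat E$ if the paired sign test rejects at level $2\alpha/p^2$ for every $S\subset V\setminus\{u,v\}$ of size $k$. For fixed $k$ this takes $O(np^{k+2})$ operations.

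**Theorem 3 (Edge Selection).**

*(a) For every Markov network on $G$, all symmetric rates and every $n$, we have $P(\hat E\subset E)\ge1-\alpha$.*

*(b) Suppose the model is ferromagnetic on $G$, with interactions of order at most $\ell\ge2$. Suppose every edge lies in some $B$ with $\theta_B\ge\theta_{min}>0$, and that for all $s$,*

$$h_s\ge h_{min}>0,\qquad \sum_{B\ni s}\theta_B\le\lambda,\qquad |1-2\gamma_s|\ge\rho>0 .$$

*Put*

$$\tau_0=\tfrac14e^{-4\lambda}\rho^{k+2}\tanh(2\theta_{min})\Big(\tfrac12\tanh 2h_{min}\Big)^{k+\ell-2}.$$

*If $\lfloor n/2\rfloor\ge8\tau_0^{-2}\log(p^{k+2}/\alpha)$, then $P(\hat E=E)\ge1-2\alpha$.*

The proof is in Appendix C. With the other parameters fixed, $O(\log p)$ observations suffice. There is no incoherence condition and no requirement that the rates be small, and arbitrarily weak edges are eventually found. The costs are exponential dependence on $k$ and, in (b), positive fields.

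### 3.2 Obtaining the Misclassification Rates

A conditional independence also determines the rates of the nodes that are needed for it.

**Proposition 4.** *Suppose $H_0$ holds and $s\in S$. Let $\kappa_{-s}$ be the score for the conditioning set $S\setminus\{s\}$. If $E\kappa_{-s}\neq0$, then*

$$(1-2\gamma_s)^2=-\frac{E\big(\kappa_{-s}\tilde X_s\tilde X_s'\big)}{E\kappa_{-s}} .$$

The proof is in Appendix A. In the settings of Theorem 2(a), (c) and (d), with no rate equal to $1/2$, the denominator is nonzero whenever $S$ is a minimal separator. Sample averages then estimate $\gamma_s$ consistently, given that $\gamma_s<1/2$. Such estimates are the input required by the EM update of Sinclair and Hooker (2017).

## 4 Asymmetric Misclassification

A state obtained by thresholding need not have equal error rates in the two directions. We now leave $\gamma_s^+$ and $\gamma_s^-$ unrelated. The hypothesis imposes $2^k$ equations, and the conditioning nodes have $2k$ unknown rates. This count suggests that no equation survives unless $k\ge3$. It is wrong at $k=2$.

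### 4.1 Two Conditioning Nodes

Let $S=\{1,2\}$, and define the $3\times3$ matrix

$$Q(i,j)=E\big(r_ur_v\,\mathbb 1\{q_1=i,\ q_2=j\}\big),\qquad i,j\in\{-1,0,1\}.$$

Define $\tilde Q$ in the same way from the observations. For $a,b,c\in\{-1,0,1\}$, let $\operatorname{sgn}(a,b,c)$ be the sign of the permutation if the values are distinct, and zero otherwise. From three independent pairs, indexed by superscripts, form

$$\kappa^*=\Big(\prod_{t=1}^3\tilde r_u^{(t)}\tilde r_v^{(t)}\Big)\prod_{s=1}^2\operatorname{sgn}\big(\tilde q_s^{(1)},\tilde q_s^{(2)},\tilde q_s^{(3)}\big)\ \in\{-1,0,1\}.$$

**Theorem 5 (Two Conditioning Nodes).** *For every latent law and all rates,*

$$E\kappa^*=6\det\tilde Q=6(\rho_u\rho_v\rho_1\rho_2)^3\det Q .$$

*Under $H_0$ we have $\det Q=0$, so the sign test on disjoint blocks of six observations is exact. For almost every latent law, $\det Q\neq0$.*

### 4.2 Any Number of Conditioning Nodes

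The laws of $(\tilde X_u,\tilde X_v,\tilde X_S)$ form a simplex. Let $\mathcal N_k$ be the set of those that arise under $H_0$ with some rates. Let $\mathcal N_k^{sym}$ be the set that arises with symmetric rates on $S$. Both sets are semialgebraic, and their codimensions count the equality constraints available for testing.

**Theorem 6 (Testability).** *Let $k\ge1$.*

*(a) $\mathcal N_k^{sym}$ has codimension $2^k-k$. The codimension of $\mathcal N_k$ is $0$ for $k=1$, is $1$ for $k=2$, and is $2^k-2k$ for $k\ge3$.*

*(b) For each $k\ge2$, there is a randomized sign test on blocks of fixed size that is exact for all rates. For any fixed rates with all $\rho_s\ne0$, it is consistent against almost every latent law.*

*(c) For $k=1$, there is an open set of non-null laws, observed without error, against which no test valid for all rates has power above its level.*

Both theorems are proved in Appendix D. Part (c) is the known fact that a two-class latent class model on three binary variables has full dimension (see Allman et al., 2015). For $k\ge3$, part (b) is an existence statement, and we do not have a simple formula for the score.

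## 5 Examples

The following are exact calculations.

### 5.1 Conditioning on a Leaf

Consider an Ising model on the path $s-u-v$, with coupling $\theta$ between $s$ and $u$ and field $h$ at $s$. The table $P_z$ is the table of $(X_u,X_v)$ with its rows multiplied by $P(X_s=z\mid X_u)$. Therefore

$$\tau(u,v\mid s)=\frac{\operatorname{Cov}(X_u,X_v)\,\sinh2h}{4\cosh(h+\theta)\cosh(h-\theta)} .$$

If $h\ne0$ and the errors are symmetric with rates other than $1/2$, the data exclude the path $u-s-v$. The non-identifiability theorem of Katiyar et al. (2020) is stated for models with nonzero means as well. This example shows that, for the full joint law, exchanging a leaf with its neighbor requires the field at the leaf to vanish.

### 5.2 Zero Fields

In a zero-field ferromagnetic Ising model the test has no power when $|S|$ is odd. For $S=\{a,b\}$,

$$8\tau=E(X_uX_vX_aX_b)+E(X_uX_v)E(X_aX_b)-E(X_uX_a)E(X_vX_b)-E(X_uX_b)E(X_vX_a).$$

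By Theorem 2(b), this is positive exactly when there are disjoint paths from $u$ to $v$ and from $a$ to $b$. Its vanishing for crossing pairs on a face of a planar graph is the identity of Groeneveld et al. (1978).

If deleting any two adjacent nodes leaves $G$ connected, then every edge has $\tau>0$ for every $S$ of even size. With $k$ even, $p$ fixed, $\alpha=1/n$ and no rate equal to $1/2$, the estimate $\hat E$ is then consistent.

### 5.3 Two Confounders

For an Ising model on $\{u,v,1,2\}$ with arbitrary fields, Appendix D shows that as $\theta_{uv}\to0$,

$$\det Q=-c\,\theta_{uv}\sinh(2\theta_{12})\prod_{s=1}^2\sinh(2\theta_{us})\sinh(2\theta_{vs})+O(\theta_{uv}^2),\qquad c>0 .\tag{5}$$

The test of Theorem 5 is thus sensitive to a weak edge at first order when the other five couplings are nonzero.

## 6 Conclusion

In this paper we show that conditional independence leaves an exact trace in misclassified binary data. Under symmetric errors, a sign test finds that trace without estimating any rate, and it is enough to select almost every Markov network and the equivalence class of almost every Bayesian network. Under asymmetric errors, an equality constraint survives precisely when there are at least two conditioning nodes.

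The results require errors that are independent across nodes and depend only on the state of the node concerned. The guarantees for almost every parameter are pointwise, and give no uniform sample size. We have not studied efficiency, and averaging over all pairs should improve on disjoint pairs.

Future work could seek explicit scores for asymmetric errors when $k\ge3$. Another question is whether the failure of the parameter count at $k=2$ recurs for nodes with more than two states.

## Appendix A: Proof of Theorem 1 and Proposition 4

The product $q^S$ equals $z^S$ when $X_S=X_S'=z$, and is zero when $X_S\ne X'_S$. Given $X_S=X_S'=z$, the two copies are independent with the same law. The conditional mean of $r_ur_v$ is then half the conditional covariance, which gives (3).

**Part (a).** Given $(X,X')$, the pairs $(\tilde X_s,\tilde X'_s)$ are independent across nodes. By (1),

$$E(\tilde r_s\mid X,X')=\rho_sr_s,\qquad E(\tilde q_s\mid X,X')=\rho_sq_s+\delta_s .$$

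Since $\delta_s=0$ on $S$, multiplying these expressions gives the result.

**Part (b).** Under $H_0$, each score has mean zero and takes values in $\{-1,0,1\}$. It is therefore symmetric about zero. The scores are independent, so the signs of the nonzero scores are independent and uniform.

**Part (c).** The mean of $\phi$ is a quadratic form $F$ in the observed tables, and $F$ determines the symmetric function $\phi$. Take all rates to be zero. By homogeneity, $F$ vanishes whenever every $P_z$ is nonnegative with rank at most one.

First let only one table $P_z$ be nonzero. A quadratic form vanishing on the nonnegative singular $2\times2$ matrices is a multiple of the determinant, say $a_z\det P_z$. Next let two tables be nonzero. Their bilinear cross term vanishes on pairs of nonnegative rank-one matrices. These matrices span, so the cross term is zero. Thus $F=\sum_za_z\det P_z$.

Now let $z,z'$ differ only at $s$. Put all the mass on these two strata, with $P_z,P_{z'}$ singular and $P_z+P_{z'}$ nonsingular, and misclassify only $s$. Equation (2) gives $a_z+a_{z'}=0$. Hence $a_z$ is proportional to $z^S$, and (3) finishes the proof. ∎

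**Proof of Proposition 4.** The function $q^{S\setminus\{s\}}(1+X_sX_s')$ depends only on $(X_S,X_S')$ and vanishes unless $X_S=X_S'$. Under $H_0$, therefore,

$$E\big\{r_ur_v\,q^{S\setminus\{s\}}(1+X_sX_s')\big\}=0 .$$

Also $E(\tilde X_s\tilde X_s'\mid X,X')=\rho_s^2X_sX_s'$. Conditioning as in (a) gives $E(\kappa_{-s}\tilde X_s\tilde X_s')=-\rho_s^2E\kappa_{-s}$. ∎

## Appendix B: Proof of Theorem 2

Separation implies $H_0$, and so implies $\tau=0$. This gives one direction of (a), (c) and (d).

### B.1 Ferromagnetic Models

We use the Griffiths–Kelly–Sherman inequalities (Kelly and Sherman, 1968). For a law proportional to $\exp\{\sum_BJ_Bx^B\}$ with all $J_B\ge0$, they state that $EX^T\ge0$ and $E(X^TX^{T'})\ge EX^T\,EX^{T'}$. Moreover, $EX^T$ is nondecreasing in each $J_B$, so $EX^B\ge\tanh J_B$. It follows that

$$EX^T\ge\prod_i\tanh J_{B_i}\quad\text{if }T=B_1\triangle\cdots\triangle B_m .\tag{6}$$

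If $T$ is not a symmetric difference of sets with $J_B>0$, then $EX^T=0$. This follows by expanding the exponential.

Let $A=\{s:X_s=X_s'\}$ be the agreement set. Every value of $A$ has positive probability. Given $A$, the copy $X'$ is determined by $X$. The sum $x^B+x'^B$ equals $2x^B$ if $|B\setminus A|$ is even, and is zero otherwise. Thus the conditional law of $X$ is proportional to

$$\exp\Big\{2\sum_{B:\ |B\setminus A|\text{ even}}\theta_Bx^B\Big\}.\tag{7}$$

Say that $B$ *survives* if it appears in (7) with $\theta_B>0$. We have

$$\tau(u,v\mid S)=\sum_{A\supset S,\ u,v\notin A}P(A)\,E\big(X^{S\cup\{u,v\}}\mid A\big).\tag{8}$$

Every term is nonnegative. A term is positive exactly when $S\cup\{u,v\}$ is a symmetric difference of surviving sets.

**Part (a).** Take a shortest path $\Pi$ from $u$ to $v$ that avoids $S$, and let $A=V\setminus\Pi$. For each edge of $\Pi$, choose a clique $B$ containing it with $\theta_B>0$. Since $\Pi$ has no chords, $B$ meets $\Pi$ in exactly two nodes, and so survives. The symmetric difference of these cliques meets $\Pi$ in $\{u,v\}$. Every singleton in $A$ survives, so the part inside $A$ can be adjusted to equal $S$. This term of (8) is positive.

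**Part (b).** The surviving sets are the edges inside $A$ and the edges inside $V\setminus A$. A set of nodes is a symmetric difference of edges of a graph exactly when it meets each component in an even number of nodes. A term of (8) is therefore positive exactly when two conditions hold:

1. The nodes $u$ and $v$ are joined by a path outside $A$.
2. Every component of the graph induced on $A$ contains an even number of nodes of $S$.

Enlarging $A$ to the complement of that path preserves both conditions. This gives the stated criterion.

**Part (c).** For each triple $(u,v,S)$, the function $\tau$ is real analytic in the coefficients. If $S$ does not separate $u$ from $v$, then (a) shows that it is not identically zero. Its zero set is therefore null, and there are finitely many triples.

### B.2 Bayesian Networks

Here $\tau$ is a polynomial in the conditional probabilities. Given a d-connected triple, it suffices to find one set of tables with $\tau\ne0$. Deterministic tables are allowed for this purpose.

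Delete all arrows leaving $S$. Ancestors will be taken in the resulting graph, with each node counted as its own ancestor. Take a path that is active given $S$ in the original graph. From each collider, follow a directed path to its first node in $S$. None of the arrows used has been deleted. We obtain a sequence

$$s_0=u,\qquad s_1,\dots,s_m\in S,\qquad s_{m+1}=v,$$

in which consecutive members have a common ancestor. Choose a shortest such sequence. Its members are distinct, and members that are not consecutive have no common ancestor.

For $0\le i\le m$, let $t_i$ be the common ancestor of $s_i$ and $s_{i+1}$ that comes last in a fixed topological order. It is an ancestor of no other member, so the $t_i$ are distinct. Fix directed paths from $t_i$ to $s_i$ and to $s_{i+1}$.

Consider a node other than $t_i$ on one of these two paths. By the choice of $t_i$, it is an ancestor of the endpoint of that path and of no other member. Hence paths with different endpoints can share only a starting node. Nodes of $S$ have no children, so they occur only as the endpoints $s_1,\dots,s_m$.

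For $1\le j\le m$, two paths end at $s_j$. Let $w_j$ be the first node of one that lies on the other, and reroute them to coincide from $w_j$ onward. Define the tables as follows:

- The variables $X_{t_i}$ are independent and uniform.
- Each $X_{w_j}$ is the product of its two predecessors.
- Every other node on a path copies its predecessor.
- All remaining nodes equal $1$.

Then $X_u=X_{t_0}$, $X_v=X_{t_m}$ and $X_{s_j}=X_{t_{j-1}}X_{t_j}$. There are $2^m$ strata of positive probability, all equally likely. In stratum $z$, the variable $X_u$ is uniform and $X_v=z^SX_u$. Equation (3) gives $\tau=2^{-m-1}\ne0$. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Suppose $\{u,v\}\notin E$. Some set $S$ of size $k$ contains all neighbors of $u$ and avoids $u$ and $v$. The hypothesis $H_0$ holds for this set. By Theorem 1, the pair enters $\hat E$ with probability at most $2\alpha/p^2$. There are fewer than $p^2/2$ pairs.

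**Part (b).** Let $\{u,v\}\subset B$ with $\theta_B\ge\theta_{min}$. For any $S$ of size $k$, put $R=(S\cup B)\setminus\{u,v\}$, so that $|R|\le k+\ell-2$.

Keep only the terms of (8) with $A\supset R$. In each of them, $B$ and all singletons in $R$ survive. The set $S\cup\{u,v\}$ is the symmetric difference of $B$ and some of these singletons. By (6), the conditional expectation is at least $\tanh(2\theta_{min})(\tanh2h_{min})^{|R|}$.

By Cauchy–Schwarz, $P(X_R=X'_R)\ge2^{-|R|}$. Given any values of other nodes, each state of a node has probability at least $e^{-2\lambda}/2$. Therefore

$$P(A\supset R,\ u,v\notin A)\ge2^{-|R|}e^{-4\lambda}/4 .$$

Together with Theorem 1(a), these bounds give $|E\kappa|\ge\tau_0$.

Let $m=\lfloor n/2\rfloor$. By Hoeffding's inequality, the binomial $p$-value is at most $2\exp\{-(N_+-N_-)^2/(2m)\}$. The test thus rejects whenever

$$|N_+-N_-|\ge\sqrt{2m\log(p^2/\alpha)} .$$

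The assumption on $n$ makes this threshold at most $m\tau_0/2$. A second use of Hoeffding's inequality gives

$$P\big(|N_+-N_-|<m\tau_0/2\big)\le e^{-m\tau_0^2/8}\le\alpha p^{-k-2}.$$

A union bound over edges and conditioning sets, together with (a), completes the proof. ∎

## Appendix D: Proofs for Asymmetric Misclassification

### D.1 Proof of Theorem 5

The three pairs are independent, so

$$E\kappa^*=\sum_{\pi,\pi'}\operatorname{sgn}(\pi)\operatorname{sgn}(\pi')\prod_{t=1}^3\tilde Q\big(\pi(t),\pi'(t)\big)=6\det\tilde Q ,$$

where $\pi,\pi'$ range over the orderings of $\{-1,0,1\}$.

The conditional law of $\tilde q_s$ given $(X,X')$ depends only on $q_s$. Let $A_s(j',j)=P(\tilde q_s=j'\mid q_s=j)$. Independence across nodes gives $\tilde Q=\rho_u\rho_vA_1QA_2^{T}$.

The functions $1$, $q_s$ and $X_sX_s'=2q_s^2-1$ form a basis for the functions of $q_s$. Their observed versions have conditional means

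$$1,\qquad \rho_sq_s+\delta_s,\qquad \rho_s^2X_sX_s'+2\rho_s\delta_sq_s+\delta_s^2 .$$

This map is triangular, so $\det A_s=\rho_s^3$. The stated formula follows.

For $z\in\{-1,1\}^2$ we have $Q(z)=2\det P_z$. Under $H_0$ these four entries vanish. A $3\times3$ matrix with a zero $2\times2$ submatrix is singular, so $E\kappa^*=0$. Exactness follows as in Theorem 1(b).

It remains to prove (5), which shows that the polynomial $\det Q$ is not identically zero. Two copies of an Ising model have joint weight

$$\exp\Big\{2\sum_{\{s,t\}}\theta_{st}(q_sq_t+r_sr_t)+2\sum_sh_sq_s\Big\}.$$

Put $\sigma=\sinh2\theta_{uv}$ and

$$f_s=\sigma\cosh2\theta_{us}\cosh2\theta_{vs}+\cosh2\theta_{uv}\sinh2\theta_{us}\sinh2\theta_{vs}.$$

Sum over the nonzero values of the $r$ variables, and order the indices as $(1,-1,0)$. After dividing rows and columns by positive factors, $Q$ becomes

$$\begin{pmatrix}\sigma e^{2\theta_{12}}&\sigma e^{-2\theta_{12}}&2f_2\\ \sigma e^{-2\theta_{12}}&\sigma e^{2\theta_{12}}&2f_2\\ 2f_1&2f_1&g\end{pmatrix},$$

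where $g$ is smooth in the parameters. Its determinant is

$$4\sigma\sinh(2\theta_{12})\big(\sigma g\cosh2\theta_{12}-4f_1f_2\big).$$

Expanding at $\theta_{uv}=0$ gives (5). ∎

### D.2 Proof of Theorem 6

**Part (a).** Errors at $u$ and $v$ preserve $H_0$, so they can be absorbed into the latent law. A null law is specified by

$$c_z=P(X_S=z),\qquad a_z=P(X_u=1\mid X_S=z),\qquad b_z=P(X_v=1\mid X_S=z).$$

The observed law is $TP$, where $T=\bigotimes_{s\in S}T_s$ is the product of the $2\times2$ transition matrices of the errors, taken with columns summing to one. This parametrization is polynomial. The dimension of its image is the generic rank of its differential, so we may assume that $P$ is positive and $T$ is invertible.

Apply $T^{-1}$ to the image of the differential. Varying $(c,a,b)$ gives the tangent space of the null model. That space has codimension $2^k$, and is the common kernel of the differentials of the functions $\det P_z$.

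Varying $T_s$ contributes the matrices $T_s^{-1}dT_s$, which are all matrices with zero column sums. Write $z[s]$ for $z$ with coordinate $s$ flipped. A basis is indexed by $j=\pm1$. Its $j$th element changes $P_z$ in the direction $P_{z[s]}$ if $z_s=j$, and in the direction $-P_z$ otherwise. For symmetric errors, only the sum of the two basis elements is available.

The derivative of $\det$ at $P_z$ is zero in the direction $P_z$. In the direction $P_{z'}$ it is

$$\det(P_z+P_{z'})=c_zc_{z'}(a_z-a_{z'})(b_z-b_{z'}).$$

After dividing row $z$ by $c_z$, we find that the codimension of $\mathcal N_k$ is $2^k$ minus the generic rank of the $2^k\times2k$ matrix

$$M_{z,(s,j)}=\mathbb 1\{z_s=j\}\,c_{z[s]}\,(a_z-a_{z[s]})(b_z-b_{z[s]}).$$

For $\mathcal N_k^{sym}$, the two columns belonging to each $s$ are added.

The minors of $M$ are polynomials that are homogeneous in $c$. A lower bound on the generic rank may therefore be checked at any real values of $(c,a,b)$. Take $a_z=b_z=\frac12\sum_sz_s$, so that $M_{z,(s,j)}=\mathbb 1\{z_s=j\}c_{z[s]}$.

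- *Symmetric errors.* Let $c$ be the indicator of the all-plus stratum. The rows with exactly one minus sign form an identity matrix, so the rank is $k$.
- *$k=1$.* With $c\equiv1$, the matrix $M$ is the identity, so the rank is $2$.
- *$k=2$.* With $c\equiv1$, the kernel consists of the pairs of functions with $\epsilon_1(z_1)+\epsilon_2(z_2)=0$ for all $z$. It has dimension one, so the generic rank is at least $3$. It is not $4$, because the nonzero polynomial $\det\tilde Q$ vanishes on $\mathcal N_2$.
- *$k\ge3$.* Let $c$ be the indicator of the two constant strata. Consider the row with $z_s=j$ and all other coordinates equal to $-j$. Its only constant neighbor is $z[s]$, so this row is the unit vector at $(s,j)$. The rank is $2k$.

These ranks give the stated codimensions.

**Part (b).** For $k\ge2$, the semialgebraic set $\mathcal N_k$ has positive codimension. Some polynomial $F$ therefore vanishes on it without vanishing on the whole simplex. Using the fact that probabilities sum to one, make $F$ homogeneous, say of degree $m$. After rescaling, $F$ is the mean of a function $\phi$ of $m$ independent observations with $|\phi|\le1$.

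For each block of $m$ observations, draw a score equal to $\pm1$ with probabilities $(1\pm\phi)/2$. Under $H_0$ these scores are independent and uniform, so the sign test is exact. It is consistent whenever $F\ne0$. If all $\rho_s\ne0$, the observed law is an invertible linear function of the latent law. Thus $F\ne0$ for almost every latent law.

**Part (c).** The set $\mathcal N_1$ has codimension zero, so it contains an open set. Remove from this set the laws that satisfy $H_0$, which form a closed set with empty interior. Each remaining law, observed without error, gives the same distribution of data as a misclassified null law. A valid test rejects it with probability at most the level. ∎
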